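# Two identities for the likelihood theory of Monte Carlo integration

Claude

*Autonomous unpublished manuscript*

**Summary.** Kong, McCullagh, Meng, Nicolae and Tan estimated ratios of integrals by maximizing a likelihood over the base-line measure, and obtained the simulation error from the Fisher information. We give a short proof of their central result. The estimate exists and is unique up to scale exactly when Vardi's graph is strongly connected. It is strongly consistent for independent draws, taken in positive limiting proportions from finitely many samplers that have connected overlaps and cover the integrands. Under a second-moment condition it is also asymptotically normal and efficient, and the information formula estimates its variance consistently. The proof takes two linear combinations of the likelihood equations. One gives uniqueness, consistency and the rate of convergence together. The other expresses the error as a centred sample average plus products of two small terms. No concavity, Hessian approximation or empirical process theory is used.

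*Keywords:* Biased sampling model; Bridge sampling; Fisher information; Influence function; Normalizing constant; Overlap graph

## 1. Normalizing constants and simulation error

Let $q_1,\dots,q_k$ be functions on a space $\Gamma$, with integrals $c_r=\int q_r\,d\mu$. Draws are available from some of the distributions $q_r\,d\mu/c_r$, and the ratios of the $c_r$ are wanted. Kong *et al.* (2003) treated $\mu$ as the unknown parameter. Their main result, which occupies their Sections 3.2 and 4 and is not displayed as a theorem, identifies the maximum likelihood estimate and gives its asymptotic covariance as an inverse Fisher information. They also asserted efficiency. They referred to Vardi (1985) for existence and uniqueness, and their inversion of the information is formal.

Rigorous large sample theory is due to Gill *et al.* (1988), who used convexity and empirical processes; see also Pollard (1990), chapter 14, Geyer (1994), Tan (2004) and Li *et al.* (2023). The usual argument proves consistency from a concave profile likelihood, linearizes the equations for the sampled constants, and carries the error over to the other integrals. The resulting sandwich covariance must then be matched with the information formula. Micaletto (2026) has obtained finite sample bounds for the sampled constants, by monotonicity for two samplers and by Hessian localization and matrix concentration for more. The work closest in spirit to ours is that of van der Laan (1995), who combined an exact identity with empirical process theory.

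The contribution here is the proof, the theorem being known in substance. Apart from the efficiency statement, the only limit theorems needed are the strong law and the central limit theorem for independent and identically distributed real variables. The sample space is general, the supports may differ, and integrands that are not sampled may be unbounded and may change sign.

## 2. Illustration

Take two overlapping samplers $P_1$ and $P_2$, used in fixed proportions $\pi_1$ and $\pi_2$. Let $P=\pi_1P_1+\pi_2P_2$, let $w_s=\pi_s\,dP_s/dP$, and let $\hat P$ be the pooled empirical distribution. Here and below, $\nu f$ or $\nu(f)$ means $\int f\,d\nu$.

Scale the estimates so that the larger of the two ratios $z_s=c_s/\hat c_s$ is 1, and put $D=z_1w_1+z_2w_2$. The likelihood equation, derived in Section 3, is $\hat P(z_2w_2/D)=\pi_2$. Subtracting it from $\hat Pw_2$ gives

$$
(z_1-z_2)\,\hat P(w_1w_2/D)=(\hat P-P)w_2 .
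$$

Because $D\le1$, the coefficient on the left is at least $\hat P(w_1w_2)$. This lower bound is free of the estimates and tends to $\omega=P(w_1w_2)>0$. Hence $z_1-z_2\to0$, so $D\to1$ uniformly and the coefficient itself tends to $\omega$.

The right-hand side has variance $(\omega-\omega^2/\pi_1-\omega^2/\pi_2)/n$. Thus $n^{1/2}\log(z_1/z_2)$ is asymptotically normal with variance $1/\omega-1/\pi_1-1/\pi_2$, as found by Bennett (1976) and by Meng and Wong (1996). The same scaling makes the general argument work.

## 3. The semiparametric estimator

### 3.1. Problem formulation

Let $\Gamma$ be a measurable space in which points are measurable. The integrands $q_r$ are real valued and $\mu$-integrable, with $c_r\ne0$. The first $m$ are non-negative and are called samplers; the indices $s$ and $t$ always refer to these. An integrand with integral 0 can be accommodated by adding $q_1$ to it. We assume throughout the support condition

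$$
q_1+\dots+q_m>0\quad\text{on }\Gamma .
$$

This can be arranged by deleting points if all the integrands vanish almost everywhere outside the supports of the samplers.

Each $P_s=q_s\mu/c_s$ supplies a stream of independent draws, the streams are independent, and the first $n_s\ge1$ draws of stream $s$ are used. Put $n_r=0$ for $r>m$, $n=\sum n_r$ and $\pi_r=n_r/n$. The pooled draws $x_1,\dots,x_n$ have empirical distribution $\hat P$ and labels $y_i$, with $q_{y_i}(x_i)>0$. For a measure $\nu$ with $0<\nu(q_s)<\infty$ for every $s$, the likelihood is

$$
L(\nu)=\prod_{i=1}^n\frac{q_{y_i}(x_i)\,\nu\{x_i\}}{\nu(q_{y_i})}. \tag{3.1}
$$

The likelihood equation, to be solved among such measures, is

$$
\hat\mu(dx)=\frac{\hat P(dx)}{\sum_s\pi_sq_s(x)/\hat c_s},\qquad \hat c_r=\hat\mu(q_r). \tag{3.2}
$$

Two graphs on the samplers are needed. The *data graph* has an arrow $s\to t$ if $q_s$ is positive at some draw from $P_t$. The *overlap graph* of $\mu$ joins distinct samplers $s$ and $t$ if $\mu\{q_sq_t>0\}>0$. The large sample conditions are as follows.

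* **(C)** The overlap graph is connected, and $\pi_s\to\lambda_s>0$ for every $s$ as $n\to\infty$.
* **(M)** For every $r$, $\int q_r^2/(q_1+\dots+q_m)\,d\mu<\infty$.

Condition (C) is that of Gill *et al.* (1988). Condition (M) is the usual finite variance condition of importance sampling, and it holds automatically for samplers. Define

$$
p=\sum_s\pi_sq_s/c_s,\qquad P=p\mu=\sum_s\pi_sP_s,\qquad h_r=\frac{q_r}{c_rp},\qquad w_s=\pi_sh_s .
$$

Then $Ph_r=1$, $P_su=P(h_su)$ and $\sum_sw_s=1$. Under condition (M), let $C$ be the covariance matrix of $(h_1,\dots,h_k)$ under $P$, and let $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_k)$.

The variance estimate of Kong *et al.* is

$$
\hat V=M^{\mathrm T}(I_n-MWM^{\mathrm T})^-M,\qquad M_{ir}=\frac{q_r(x_i)/\hat c_r}{\sum_sn_sq_s(x_i)/\hat c_s},\qquad W=n\Pi . \tag{3.3}
$$

Finally, fix a contrast $a\in\mathbb R^k$, so that $\sum a_r=0$, and put $\psi(\nu)=\sum_ra_r\log|\nu(q_r)|$.

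**Theorem.**

(a) The likelihood has a maximizer that is unique up to scale if and only if the data graph is strongly connected. In that case the maximizer is, up to scale, the only solution of equation (3.2).

(b) Under condition (C), almost surely the data graph is strongly connected for all large $n$, and $\hat c_r/\hat c_1\to c_r/c_1$ for every $r$.

Under conditions (C) and (M), the following also hold.

(c) The matrix $V=C(I_k-\Pi C)^{-1}$ exists, and $a^{\mathrm T}Va/n$ is the variance given by the inverse Fisher information. Moreover $a^{\mathrm T}Va$ has a limit $\sigma^2$, and
$$
n^{1/2}\{\psi(\hat\mu)-\psi(\mu)\}\to N(0,\sigma^2)\quad\text{in distribution.}
$$

(d) For every choice of generalized inverse, $n\,a^{\mathrm T}\hat Va\to\sigma^2$ almost surely.

(e) The estimator $\psi(\hat\mu)$ is regular in the sense of Section 4.4, and the limit law of every regular estimator is a convolution of $N(0,\sigma^2)$ with a probability distribution.

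Contrasts form a vector space, so parts (c) and (d) include joint normality and the estimation of covariances. Estimators may be given arbitrary values on samples for which they are undefined.

### 3.2. Existence

Suppose that the data graph is strongly connected. By the support condition, removing mass that lies off the sample strictly increases any positive likelihood. It therefore suffices to consider measures carried by the sample, with all atoms positive and $\nu(q_1)=1$. Let $\varepsilon>0$ be the likelihood of one of them.

No factor in equation (3.1) exceeds 1, so $L(\nu)\ge\varepsilon$ implies that

$$
\varepsilon\,\nu(q_{y_i})\le q_{y_i}(x_i)\,\nu\{x_i\}\le\nu(q_{y_i})\qquad\text{for all }i. \tag{3.4}
$$

If the draw $x_i$ gives an arrow $s\to t$, then

$$
\nu(q_s)\ge q_s(x_i)\,\nu\{x_i\}\ge\varepsilon\,\frac{q_s(x_i)}{q_t(x_i)}\,\nu(q_t).
$$

Following paths to and from sampler 1 bounds every $\nu(q_s)$ away from 0 and $\infty$, and inequality (3.4) then does the same for the atoms. By compactness the maximum is attained. At any maximizer the derivative of $\log L$ in each atom vanishes, which is equation (3.2). Uniqueness is proved in Section 3.4.

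If the graph is not strongly connected, some non-empty proper set $A$ of samplers has no arrow leaving it. Double the mass at the draws whose labels are outside $A$. The functions $q_s$ with $s\in A$ vanish at these points, so the factors with labels in $A$ are unchanged. In each other factor the numerator doubles and the denominator at most doubles. Any maximizer thus yields a second that is not proportional to it.

The criterion is Vardi's (1985). Compactness arguments of this kind were used for paired comparisons by Zermelo (1929) and Ford (1957).

### 3.3. A quadratic identity

Let $\hat\mu$ solve equation (3.2), and put $z_s=c_s/\hat c_s$. Scale $\hat\mu$ so that $\max_sz_s=1$, and define

$$
\delta=1-\min_sz_s,\qquad D=\sum_sz_sw_s,\qquad\text{so that}\quad 0<1-\delta\le D\le1 .
$$

The denominator in equation (3.2) is $pD$. Hence

$$
\hat c_r/c_r=\hat P(h_r/D), \tag{3.5}
$$

which for a sampler reads

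$$
\hat P(z_sw_s/D)=\pi_s . \tag{3.6}
$$

Multiply equation (3.6) by $z_s$ and sum, to obtain $\hat P(\sum_sz_s^2w_s/D)=PD$. Now subtract $\hat PD$ from both sides. Since the $w_s$ sum to 1,

$$
\sum_sz_s^2w_s-D^2=\sum_{s<t}(z_s-z_t)^2w_sw_t,\qquad 1-D=\sum_s(1-z_s)w_s .
$$

The result is the first identity:

$$
\boxed{\ \sum_{s<t}(z_s-z_t)^2\,\hat P(w_sw_t/D)=\sum_s(1-z_s)\,(\hat P-P)w_s .\ } \tag{3.7}
$$

Suppose that the overlap graph is connected. Let $\kappa$ be the least value of $\hat P(w_sw_t)$ over its edges, with $\kappa=1$ if $m=1$. A simple path from the largest $z_s$ to the smallest contains an edge with $|z_s-z_t|\ge\delta/m$, unless $\delta=0$. Because $D\le1$, the left-hand side of equation (3.7) is at least $\kappa\delta^2/m^2$. Since $0\le1-z_s\le\delta$, it follows that

$$
\kappa\,\delta\le m^2\sum_s|(\hat P-P)w_s| . \tag{3.8}
$$

Neither $\kappa$ nor the right-hand side involves the estimates. Nor have we used the fact that $\mu$ generated the data.

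### 3.4. Uniqueness and consistency

Suppose that the data graph is strongly connected and that $\mu'$ is another solution of equation (3.2). Apply inequality (3.8), which involves only the samplers, with $\mu'$ in place of $\mu$. Every arrow between distinct samplers gives an edge of the overlap graph of $\mu'$, so that graph is connected. Equation (3.2) for $\mu'$ says that $P=\hat P$. Thus $\kappa>0$, $\delta=0$ and $\hat\mu=\mu'$, which completes part (a).

Now assume condition (C). If $s$ and $t$ overlap, then $P_t(q_s>0)>0$ and $P_s(q_t>0)>0$. Almost surely, therefore, both arrows eventually appear, and the data graph becomes strongly connected.

Let a superscript $\circ$ indicate that $\lambda$ replaces $\pi$. The ratio $p/p^\circ$ lies between the least and the greatest of the $\pi_s/\lambda_s$, so it tends to 1 uniformly. If $\phi$ is $P^\circ$-integrable and the possibly random functions $\rho_n$ almost surely tend to 1 uniformly, then

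$$
\hat P(\rho_n\phi)\to P^\circ\phi\quad\text{almost surely.} \tag{3.9}
$$

This follows from the strong law in each stream, because $|\hat P(\rho_n\phi)-\hat P\phi|\le\sup|\rho_n-1|\,\hat P|\phi|$.

Taking $\phi=w_s^\circ w_t^\circ$ shows that $\kappa$ has a positive limit. Taking $\phi=w_s^\circ$ shows that $(\hat P-P)w_s\to0$. By inequality (3.8), $\delta\to0$, so $D\to1$ uniformly. Equations (3.5) and (3.9) now give $\hat c_r/c_r\to P^\circ h_r^\circ=1$, which proves part (b).

## 4. Asymptotic covariance matrix

Conditions (C) and (M) are assumed from here on.

### 4.1. Multinomial information

For $u\in L^2(P)$ define $\mathcal Iu=\sum_sw_s(u-P_su)$. Writing $\operatorname{cov}_s$ for covariance under $P_s$, we have

$$
P(v\,\mathcal Iu)=\sum_s\pi_s\operatorname{cov}_s(u,v)=n\operatorname{cov}(\hat Pu,\hat Pv). \tag{4.1}
$$

On indicator functions this form is the information measure of Kong *et al.*, so $\mathcal I$ is the Fisher information per draw, regarded as an operator. If $\mathcal Iu=0$, then $u$ is constant almost surely under each $P_s$. The constants agree across edges of the overlap graph, so $u$ is constant almost surely under $P$.

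Let $H$ be the column vector with components $h_r-1$, so that $C=P(HH^{\mathrm T})$. Column $s$ of $C$ is $P_sH$, and $C\pi=0$ because $\pi^{\mathrm T}H=0$. Therefore

$$
\mathcal IH=H-C\Pi(H+\mathbf 1)=(I_k-C\Pi)H .
$$

If $(I_k-\Pi C)\gamma=0$, it follows that $\gamma^{\mathrm T}H$ is almost surely constant, and hence 0. Then $C\gamma=0$ and $\gamma=\Pi C\gamma=0$. So $I_k-\Pi C$ is invertible, and we may put $\gamma=(I_k-\Pi C)^{-1}a$ and $g=\gamma^{\mathrm T}H$. This function satisfies

$$
\mathcal Ig=a^{\mathrm T}H=\sum_ra_rh_r,\qquad P(g\,\mathcal Ig)=a^{\mathrm T}C\gamma=a^{\mathrm T}Va . \tag{4.2}
$$

With $h=\sum a_rh_r$, equation (4.2) says that $a^{\mathrm T}Va=P(h\,\mathcal I^-h)$. After division by $n$, this is the inverse information formula (4.1) of Kong *et al.* for the contrast $a$.

The same argument applies with $\lambda$ in place of $\pi$. Since $p/p^\circ\to1$ uniformly, $C\to C^\circ$ and $\gamma\to\gamma^\circ$. Consequently $P(g-g^\circ)^2\to0$ and

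$$
a^{\mathrm T}Va\to\sigma^2=\sum_s\lambda_s\operatorname{var}_s(g^\circ).
$$

### 4.2. A linear identity

For non-random $u$, the average $\hat Pu$ has mean $Pu$ and variance at most $Pu^2/n$. Inequality (3.8) therefore gives $\delta=O_p(n^{-1/2})$. Since $|1/D-1|\le\delta/(1-\delta)$,

$$
\hat P(u/D)=Pu+O_p(n^{-1/2}) \tag{4.3}
$$

for every non-random sequence $u=u_n$ with $Pu^2$ bounded. In particular $\hat c_r/c_r=1+O_p(n^{-1/2})$. Using $\log(1+x)=x+O(x^2)$ and $\sum a_r=0$, followed by equations (3.5) and (4.2), we obtain

$$
\psi(\hat\mu)-\psi(\mu)=\sum_ra_r\hat c_r/c_r+O_p(n^{-1})=\hat P\{(\mathcal Ig)/D\}+O_p(n^{-1}).
$$

Now multiply equation (3.6) by $P_sg$ and sum, to obtain $\sum_sz_s\hat P(w_s/D)\,P_sg=Pg$. Subtract this from the trivial equation $\sum_sz_s\hat P(w_sg/D)=\hat Pg$. With $e_s=w_s(g-P_sg)$, the difference is

$$
\sum_sz_s\hat P(e_s/D)=(\hat P-P)g .
$$

Since $\sum_se_s=\mathcal Ig$, this is the second identity:

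$$
\boxed{\ \hat P\{(\mathcal Ig)/D\}=(\hat P-P)g+\sum_s(1-z_s)\,\hat P(e_s/D).\ } \tag{4.4}
$$

In each term of the last sum, the first factor is at most $\delta$. The second is $O_p(n^{-1/2})$ by equation (4.3), because $Pe_s=0$ and $Pe_s^2\le\pi_s\operatorname{var}_s(g)\le a^{\mathrm T}Va$. Hence

$$
\psi(\hat\mu)-\psi(\mu)=(\hat P-P)g+O_p(n^{-1}). \tag{4.5}
$$

The variance of $n^{1/2}(\hat P-P)(g-g^\circ)$ is at most $P(g-g^\circ)^2$, which tends to 0. The central limit theorem, applied to $g^\circ$ in each stream, now proves part (c).

The plan of proving such results from an exact identity for the maximum likelihood estimator is van der Laan's (1995). His influence function is evaluated at the estimate, which calls for a Donsker condition. In equation (4.4) it is non-random, and Chebyshev's inequality suffices. For a ratio of two sampled constants, a finite sample version of expansion (4.5) is theorem 13 of Micaletto (2026).

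### 4.3. Matrix version

Suppose that the data graph is strongly connected and that no $\hat c_r$ is 0, as is eventually the case. Put

$$
\hat h_r=\frac{c_r}{\hat c_r}\,\frac{h_r}{D},\qquad\text{so that}\quad M_{ir}=\hat h_r(x_i)/n .
$$

Apply the algebra of Section 4.1 to the space $\{1,\dots,n\}$, with the uniform distribution as base-line measure and $i\mapsto\hat h_r(x_i)$ as integrands. By equation (3.2), all the integrals and the mixture density equal 1. The overlap graph is connected. The information operator is the symmetric matrix $J=I_n-MWM^{\mathrm T}$, and the covariance matrix $\hat C$ has entries $\hat P(\hat h_r\hat h_{r'})-1$.

Equation (4.2) supplies a vector $\hat g$ with $J\hat g=nMa$. Since $JJ^-J=J$ for every generalized inverse,

$$
n\,a^{\mathrm T}\hat Va=n^{-1}\hat g^{\mathrm T}J\hat g=a^{\mathrm T}\hat C(I_k-\Pi\hat C)^{-1}a . \tag{4.6}
$$

Each $\hat h_r$ is $h_r^\circ$ times a factor that tends to 1 uniformly. Thus $\hat C\to C^\circ$ almost surely by equation (3.9), and part (d) follows. Other reductions of formula (3.3) to matrices of order $k$ were given by Shirts and Chodera (2008).

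### 4.4. Efficiency

This step is the standard least favourable submodel argument. Write $\langle u,v\rangle=\sum_s\lambda_s\operatorname{cov}_s(u,v)$. For $u\in L^2(P^\circ)$, consider the path

$$
d\mu_\theta=\{1+\tanh(\theta u)\}\,d\mu .
$$

An estimator $T_n$ is *regular* if $n^{1/2}\{T_n-\psi(\mu_{\theta/\sqrt n})\}$ has a limit law under $\mu_{\theta/\sqrt n}$ that depends on neither $\theta$ nor $u$.

The factor $1+\tanh(\theta u)$ and its square root both have $\theta$-derivatives bounded in absolute value by $|u|$. By dominated convergence, sampler $s$ is differentiable in quadratic mean at $\theta=0$, with score $u-P_su$. Likewise, by equation (4.2),

$$
\frac{d}{d\theta}\psi(\mu_\theta)\Big|_{\theta=0}=\sum_ra_rP^\circ(h_r^\circ u)=\langle u,g^\circ\rangle .
$$

We use three general results.

(i) If a scalar model is differentiable in quadratic mean with score $\ell$, and $\theta_N\to\theta$, then the log-likelihood ratio of $\theta_N/\sqrt N$ to 0 for $N$ independent draws is $\theta N^{-1/2}\sum\ell(x_i)-\theta^2\operatorname{var}(\ell)/2+o_p(1)$ (van der Vaart (1998), theorem 7.2).

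(ii) If a statistic and such a log-likelihood ratio are jointly asymptotically normal, the limit law of the statistic under the alternative is shifted by their limiting covariance (Le Cam's third lemma; van der Vaart (1998), example 6.7).

(iii) In a scalar locally asymptotically normal family with information $j>0$, the limit law of a regular estimator of a function with derivative $d$ has $N(0,d^2/j)$ as a convolution factor (Hájek (1970); van der Vaart and Wellner (1996), theorem 3.11.2).

By result (i) in each stream, the log-likelihood ratio of $\mu_{\theta/\sqrt n}$ to $\mu$ is

$$
\theta\,n^{1/2}(\hat P-P)u-\tfrac12\theta^2\langle u,u\rangle+o_p(1).
$$

By expansion (4.5) and result (ii), the limit law in part (c) is shifted by $\theta\langle u,g^\circ\rangle$. This equals the limit of $n^{1/2}\{\psi(\mu_{\theta/\sqrt n})-\psi(\mu)\}$, so $\psi(\hat\mu)$ is regular. If $\sigma^2>0$, take $u=g^\circ$. Then $d=j=\sigma^2$, and result (iii) gives part (e). If $\sigma^2=0$ the convolution statement is trivial. This completes the proof of the theorem. ∎

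## 5. Application to group averaging

Let a compact group act measurably on $\Gamma$ and preserve $\mu$. Kong *et al.* proposed replacing each $q_r$ in equation (3.2) by its group average $\bar q_r$. We discard the invariant null set on which the average of some $|q_r|$ is infinite. For invariant $u$, Fubini's theorem gives

$$
\mu(q_ru)=\mu(\bar q_ru) \tag{5.1}
$$

whenever $q_ru$ is integrable or non-negative.

The averaged functions inherit the conditions of the theorem. Positivity of $\sum_s\bar q_s$ is immediate. No edge is lost, because equation (5.1) gives $P_s(\bar q_s=0)=0$. Condition (M) follows from the Cauchy–Schwarz inequality for the group average.

The averaged estimates depend on the draws only through the invariant values $\bar q_r(x_i)$. By equation (5.1), these have the same joint law as if the draws came from the averaged samplers. Parts (b)–(d) therefore apply, with an invariant function $\bar g$ and a matrix $\bar V$ in place of $g$ and $V$.

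Equations (4.1), (4.2) and (5.1) show that $a^{\mathrm T}\bar Va$ equals both $P(\bar g\,\mathcal I\bar g)$ and $P(\bar g\,\mathcal Ig)$. Hence

$$
a^{\mathrm T}Va-a^{\mathrm T}\bar Va=\sum_s\pi_s\operatorname{var}_s(g-\bar g)\ge0,
$$

and averaging cannot increase the asymptotic variance of any contrast.

## 6. Retrospective variance formula

Suppose that $k=m$. The information per draw in Geyer's (1994) retrospective likelihood is

$$
F=\Pi-P(ww^{\mathrm T})=\Pi-\Pi C\Pi-\pi\pi^{\mathrm T}.
$$

Kong *et al.* corrected its inverse by appeal to an asymptotic independence property that they did not prove. The correction follows directly from Section 4.1. The vector $\gamma=a+\Pi C\gamma$ is a contrast because $\pi^{\mathrm T}C=0$, so $F\Pi^{-1}\gamma=a$. Therefore

$$
a^{\mathrm T}F^-a=a^{\mathrm T}\Pi^{-1}\gamma=a^{\mathrm T}\Pi^{-1}a+a^{\mathrm T}Va .
$$

Thus $V=F^--\Pi^{-1}$ on contrasts, which is their equation (6.4). The same calculation on $\{1,\dots,n\}$ gives $\hat V=(W-WM^{\mathrm T}MW)^--W^{-1}$ on contrasts.

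## 7. Conclusions

The proof consists mainly of summing equation (3.6) against two sets of multipliers. The multipliers $z_s$ give a deterministic error bound, which replaces the concavity and localization arguments for uniqueness, consistency and rate. The multipliers $P_sg$ treat sampled and unsampled integrals together, and produce an average whose variance is already the inverse information. There is no sandwich matrix to simplify, and the variance estimate comes from repeating the same algebra on the sample.

The theorem concerns finitely many integrals and a fixed number of samplers, as do Sections 3.2 and 4 of Kong *et al.* We have not treated their linear and log-linear submodels, or their Markov chain model, in which the number of samplers grows with $n$. The uniform limit theorems of Gill *et al.* (1988) and the finite sample bounds of Micaletto (2026) are further results that are not reproved here.
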